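\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\interior}{int}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{Two smooth policies in place of online optimisation: safety filters for fast-sampled control-affine systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
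Safety filters based on a learned control barrier function (CBF) solve a nonconvex problem online, because safe inputs cannot in general be selected continuously. We show that a comparison of two inputs can replace this problem for smooth control-affine systems with a compact convex input set and sufficiently fast sampling. Fix any smooth policy with at most countably many closed-loop equilibria. On any compact part of its domain outside the safe set, every continuous CBF of the continuous-time system is then arbitrarily close to a function which decreases at almost the same rate, at each state, under this policy or under one further smooth policy. The number two is optimal and depends neither on the dimensions nor on the constraints. The resulting filter renders an arbitrarily small neighbourhood of the safe set invariant, recovers from constraint violations, and tolerates small learning errors and disturbances. Without fast sampling or without affinity in the input, a system with $n$ states can require $n+1$ continuous policies, and at any fixed sampling time $n+1$ suffice. These are existence results: we do not bound the network sizes or the required sampling time.
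\end{abstract}

\section{INTRODUCTION}\label{sec:intro}
A safety filter checks the input proposed by a controller and replaces it when constraint satisfaction is at risk, see~\cite{wabersich2023} for a survey. The predictive control barrier function (PCBF) of~\cite{wabersich2022} provides both an invariant safe set and recovery from constraint violations, at the cost of two optimal control problems per time step. Didier and Zeilinger~\cite{didier2024} remove the prediction horizon by learning the PCBF, and establish input-to-state stability with respect to the learning error.

Their filter still searches the input set whenever it intervenes. This search is nonconvex, and the analysis uses its global optimum. It also dominates the computation. In the car example of~\cite{didier2024}, checking an input takes $0.26$\,ms on average and replacing it takes $37$\,ms, at a sampling time of $20$\,ms. Learning the replacement input would avoid the search, but~\cite{didier2024} points out the difficulty: a car can pass an obstacle on the left or on the right, and a continuous regressor has to interpolate between the two.

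One could instead learn several continuous policies and let the barrier function choose among them. The question is how many are needed. One might expect the number to grow with the number of obstacles, vehicles or actuators. We show that for control-affine systems under fast sampling, and under a mild condition on equilibria, the answer is two. The starting point is the lesson of~\cite{didier2024} that a small uniform change of a barrier function does little harm. We use this freedom deliberately, and select among the approximations of a barrier function one for which the search becomes trivial.

\textit{Contributions.}
\begin{enumerate}
\item Consider a smooth control-affine system with a compact convex input set, and any smooth policy $\kappa_0$ with at most countably many equilibria. Suppose that a continuous function can be decreased at a positive rate using the whole input set. We prove that on compact sets, after an arbitrarily small change, it can be decreased at almost that rate using only $\kappa_0$ and one further smooth policy. The same two policies work for all sufficiently small sampling times (Theorem~\ref{thm:main}).
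\item In this setting we obtain a memoryless filter which tests at most three inputs, including the proposed one, and which tolerates small learning errors and disturbances (Theorem~\ref{thm:closed}). For globally Lipschitz dynamics, it can be designed for any compact robustly control invariant set in the interior of the constraints, with a recovery cost at most an arbitrarily small fraction above the optimal one (Corollary~\ref{cor:sets}).
\item We show that one policy is not enough, and that $n+1$ policies can be necessary without affinity in the input (Proposition~\ref{prop:lower}). At a fixed sampling time, the exact worst-case number is $n+1$, already for linear dynamics with nonconvex state constraints (Theorem~\ref{thm:slow}).
\end{enumerate}

\textit{Related Work.}
For control-affine systems, a smooth function with a strict decrease yields a continuous feedback by Artstein's partition of unity argument~\cite{artstein1983}. Topological obstructions often rule out such a feedback, both for stabilisation~\cite{brockett1983} and for safety~\cite{kvalheim2022,desa2026}. It is therefore essential that the barrier functions considered here are only continuous.

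The known remedies include time-varying feedback~\cite{coron1992}, discontinuous sampled feedback~\cite{clarke1997}, patchy feedback~\cite{ancona1999,ancona2007} and hybrid feedback~\cite{prieur2007}. In the general patchy and hybrid constructions, the number of patches or modes depends on the system and on the accuracy. Two-mode designs exist for particular tasks such as avoiding an obstacle~\cite{sanfelice2006}. Levitt and Sussmann~\cite{levitt1975} obtain controllability of a connected manifold with two freely chosen vector fields, and Heymann~\cite{heymann1968} reduces a controllable linear system to a single input by feedback. Neither result addresses state constraints or a prescribed decrease rate. We are not aware of an earlier dimension-independent bound on the number of smooth policies for general control-affine systems.

Our proof builds most directly on Ancona and Bressan~\cite{ancona1999,ancona2007}, who introduced ordered patches with inward-pointing fields and showed that these can be nearly time optimal. We also use the inf-convolution of~\cite{clarke1997} and polynomial perturbations as in~\cite{sauer1991}. Repelling singular sets of stabilising feedbacks are studied in~\cite{rifford2005}. The new step is to blend all patches into one smooth policy in such a way that brief applications of a second, prescribed policy repair every failure caused by the blending.

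Among safety filters, backup CBFs~\cite{chen2021} rely on one backup policy and inherit its region of safety. For polytopic inputs, the search can be restricted to the vertices, as is done for data generation in~\cite{derajic2026}, but a box in $\R^m$ has $2^m$ of them. Counting continuous rules is also the subject of topological complexity in motion planning~\cite{farber2003}, where the count can grow with the dimension. Our upper bound $n+1$ for fixed sampling times uses the classical covering argument of~\cite{ostrand1965}.

\textit{Structure.} Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:filter} states the main theorem and the filter, and Section~\ref{sec:theory} contains the proof and the closed-loop analysis. Section~\ref{sec:examples} gives examples and lower bounds.

\textit{Notation.} The Euclidean norm is $\Vert\cdot\Vert$, its closed unit ball is $\mathbb{B}$, the $i$-th entry of $x$ is $[x]_i$, and $e_1$ is the first unit vector. Smooth means infinitely differentiable. The lower Dini derivative of $h$ is
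\begin{equation*}
Dh(x;v):=\liminf_{t\downarrow0,\;v'\to v}\frac{h(x+tv')-h(x)}{t}.
\end{equation*}

\section{PRELIMINARIES}\label{sec:prelim}
We study the system
\begin{equation}\label{eq:sys}
\dot x=f(x,u)=a(x)+B(x)u,\qquad u\in\cU\subset\R^m,
\end{equation}
with state constraints $\cX\subseteq\R^n$. The filter acts on the sampled system
\begin{equation}\label{eq:sampled}
x(k+1)=F_\tau(x(k),u(k))+\tau w(k),
\end{equation}
where $\tau>0$ is the sampling time and $w(k)$ is a disturbance. A \emph{policy} is a map $\R^n\to\cU$.

\begin{assumption}[System]\label{ass:sys}
The maps $a$ and $B$ are smooth, and $\cU$ is non-empty, compact and convex. Moreover, $F_\tau(x,u)=x+\tau f(x,u)+O(\tau^2)$, uniformly for $u\in\cU$ and $x$ in compact sets.
\end{assumption}

This covers the Euler method, Runge--Kutta methods and exact sampling with a zero-order hold. Since $\tau$ will vary, we state the decrease condition in continuous time.

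\begin{definition}[Control barrier function]\label{def:cbf}
Let $\cO\subseteq\cR\subseteq\R^n$ be open, and let $h,\ell:\cR\to\R$ be continuous with $\ell>0$ on $\cO$. We say that $h$ \emph{decreases at rate $\ell$ on $\cO$} if
\begin{equation}\label{eq:dini}
\forall x\in\cO\;\;\exists u\in\cU:\quad Dh(x;f(x,u))\le-\ell(x).
\end{equation}
It is a \emph{CBF} with safe set $\cS:=\{h=0\}$ if, in addition, $h\ge0$, all sublevel sets of $h$ are compact, $\cS\neq\emptyset$ and $\cO=\cR\setminus\cS$.
\end{definition}

Like the PCBF, such a function vanishes on the safe set and need not be differentiable. The next statement shows that CBFs exist in considerable generality. It follows from standard arguments for exit-time problems~\cite{bardi1997}, which we recall in the Appendix.

\begin{proposition}\label{prop:value}
Let Assumption~\ref{ass:sys} hold with $a$ and $B$ globally Lipschitz. Let $\cS$ be non-empty, compact and robustly control invariant in the following sense: there is $\rho>0$ such that, for every initial state in $\cS$ and every constant $w\in\rho\mathbb{B}$, some input signal keeps the solution of $\dot x=f(x,u)+w$ in $\cS$. Let $\ell:\R^n\to\R$ be continuous with $\inf\ell>0$, and define along solutions of~\eqref{eq:sys}
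\begin{equation}\label{eq:value}
V(x_0):=\inf\Big\{\int_0^t\!\ell(x(s))\,ds\;\Big|\;x(0)=x_0,\;x(t)\in\cS\Big\}.
\end{equation}
Then $V$ is a CBF with safe set $\cS$ and rate $\ell$ on the set $\cR$ of all states from which $\cS$ can be reached.
\end{proposition}

If $\ell$ is the constraint violation plus a positive constant, then $V$ is a continuous-time counterpart of the PCBF with a free horizon. If $\ell=1$, it is the minimum recovery time.

Given a learned barrier function $\hat h$, the filter in~\cite{didier2024} computes
\begin{equation}\label{eq:search}
\min_{u\in\cU}\;\hat h(F_\tau(x,u))
\end{equation}
and requires a fraction $c_\Delta$ of the resulting decrease. Our aim is to remove~\eqref{eq:search}.

\section{SAFETY FILTER WITH TWO POLICIES}\label{sec:filter}
One of the two policies is chosen in advance. It does not need to be safe or stabilising.

\begin{assumption}[Auxiliary policy]\label{ass:aux}
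The policy $\kappa_0$ is smooth, and $f(x,\kappa_0(x))=0$ holds for at most countably many $x\in\cO$.
\end{assumption}

In many cases a constant input will do, see Section~\ref{sec:examples}. The following is the main result.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:sys} and~\ref{ass:aux} hold, and let $h$ decrease at rate $\ell$ on $\cO$. Let $\cK\subset\cO$ and $\cD\subset\cR$ be compact, and let $\epsilon\in(0,1)$. Then there exist a smooth policy $\kappa_1$, a locally Lipschitz function $\tilde h:\R^n\to\R$ and $\tau_0>0$ such that $|\tilde h-h|\le\epsilon$ on $\cD$ and
\begin{equation}\label{eq:main}
\min_{i\in\{0,1\}}\tilde h\big(F_\tau(x,\kappa_i(x))\big)-\tilde h(x)\le-(1-\epsilon)\,\tau\ell(x)
\end{equation}
for all $x\in\cK$ and all $\tau\in(0,\tau_0]$.
\end{theorem}

Both $\tilde h$ and $\kappa_1$ are continuous, so neural networks can approximate them uniformly on compact sets. Let $\hat h$ and $\hat\kappa_1$ be such approximations, with $\hat\kappa_1$ projected onto $\cU$. For a parameter $c_\Delta\in(0,1)$, we say that $u\in\cU$ \emph{passes} at $x$ if
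\begin{equation}\label{eq:test}
\hat h(F_\tau(x,u))\le\max\big\{4\epsilon,\;\hat h(x)-c_\Delta\tau\ell(x)\big\}.
\end{equation}
Algorithm~\ref{alg:filter} applies the first of three candidates that passes. It evaluates $\hat h$ at most four times per step.

\begin{algorithm}[t]
\caption{Safety filter with two policies}\label{alg:filter}
\begin{algorithmic}[1]
\FOR{$k=0,1,\dots$}
\STATE Read $x(k)$ and the proposed input $u_{\mathrm p}(k)$
\IF{$u_{\mathrm p}(k)\in\cU$ and $u_{\mathrm p}(k)$ passes~\eqref{eq:test}}
\STATE $u(k)\leftarrow u_{\mathrm p}(k)$
\ELSIF{$\kappa_0(x(k))$ passes~\eqref{eq:test}}
\STATE $u(k)\leftarrow\kappa_0(x(k))$
\ELSE
\STATE $u(k)\leftarrow\hat\kappa_1(x(k))$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{remark}
Algorithm~\ref{alg:filter} does not minimise the distance to $u_{\mathrm p}(k)$. The closed-loop analysis, however, holds for every input that passes. A line search or a local solver can therefore move the selected candidate towards $u_{\mathrm p}(k)$, and can be stopped at any time by returning its last iterate that passed.
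\end{remark}

\begin{remark}
If the performance controller is itself a policy satisfying Assumption~\ref{ass:aux}, it can serve as $\kappa_0$. The filter is then a switch between that controller and a single smooth backup policy.
\end{remark}

\section{MAIN THEORETICAL ANALYSIS}\label{sec:theory}
We first replace $h$ by a minimum of finitely many smooth functions. We then show that a discontinuous feedback with ordered patches can be smoothed without loss if $\kappa_0$ is available, and construct patches which retain the decrease rate. Finally, $\tilde h$ is obtained as the value function of a short-horizon problem over the two policies.

Throughout the proof of Theorem~\ref{thm:main}, $\cK_1\subset\cO$ is a compact neighbourhood of $\cK$, and $\cD_1\subset\cR$ is a compact neighbourhood of $\cD\cup\cK_1$. We multiply $a$ and $B$ by a smooth, compactly supported cutoff which equals one on a ball containing $\cD_1$. This does not affect the conclusion, and gives a global bound $\Vert f\Vert\le M$. We write $X_i(x):=f(x,\kappa_i(x))$ and
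\begin{equation*}
H(x,\zeta):=\max_{u\in\cU}\,-\zeta^\top f(x,u).
\end{equation*}
The function $H$ is continuous, and it is positively homogeneous and $M$-Lipschitz in $\zeta$. A \emph{switched trajectory} of two vector fields follows one of them at a time, with finitely many switches.

\subsection{Reduction to Smooth Pieces}
\begin{lemma}\label{lem:pieces}
For every $\gamma>0$ there are smooth functions $q_1,\dots,q_J$ such that $q:=\min_jq_j$ satisfies $|q-h|\le\gamma$ on $\cD$, and
\begin{equation}\label{eq:pieces}
H(x,\nabla q_j(x))>\ell(x)-\gamma
\end{equation}
whenever $x\in\cK_1$ and $q_j(x)=q(x)$.
\end{lemma}

\begin{proof}
For $y\in\cD_1$ and $\alpha>0$, let $q_y(x):=h(y)+\frac\alpha2\Vert x-y\Vert^2$ and $h_\alpha:=\min_{y\in\cD_1}q_y$. If $x\in\cD\cup\cK_1$ and $y$ attains the minimum, then $\frac\alpha2\Vert x-y\Vert^2\le h(x)-h(y)$. As $\alpha\to\infty$, boundedness of $h$ on $\cD_1$ gives $\Vert x-y\Vert\to0$. Uniform continuity then gives $\alpha\Vert x-y\Vert^2\to0$ and $h_\alpha(x)\to h(x)$. All these limits are uniform in $x$.

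Let $x\in\cK_1$. For large $\alpha$ we have $y\in\cO\cap\interior\cD_1$. With $\zeta:=\nabla q_y(x)=\alpha(x-y)$, minimality of $y$ implies
\begin{equation*}
h(y+tv)-h(y)\ge t\zeta^\top v-\tfrac\alpha2t^2\Vert v\Vert^2
\end{equation*}
for small $tv$, so~\eqref{eq:dini} yields $H(y,\zeta)\ge\ell(y)$. If $L$ is a Lipschitz constant of $f$ in the state, then for large $\alpha$
\begin{equation*}
H(x,\nabla q_y(x))\ge\ell(y)-L\alpha\Vert x-y\Vert^2>\ell(x)-\gamma.
\end{equation*}
Fix such an $\alpha$ with $|h_\alpha-h|\le\gamma/2$ on $\cD$. By compactness, there is $\gamma'\in(0,\gamma/2]$ such that $H(x,\nabla q_y(x))>\ell(x)-\gamma$ for all $(x,y)\in\cK_1\times\cD_1$ with $q_y(x)\le h_\alpha(x)+\gamma'$. Let the $q_j$ be the functions $q_y$ with $y$ in a finite net of $\cD_1$, fine enough that $q\le h_\alpha+\gamma'$ on $\cD\cup\cK_1$.
\end{proof}

\subsection{Smoothing of Ordered Patches}
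We call a smooth function $\sigma:\R^n\to\R$ \emph{generic} if $\nabla\sigma\neq0$ on $\{\sigma=0\}$, and no solution of $\dot x=X_0(x)$ starting in $\cK_1$ stays in $\{\sigma=0\}$ on an interval $[0,t]$ with $t>0$. The next lemma is the only place where the condition on equilibria is used.

\begin{lemma}\label{lem:generic}
If $\sigma$ is smooth, then $\sigma+P$ is generic for almost every $P$ in the space $\mathcal P$ of polynomials of degree at most $n$.
\end{lemma}

\begin{proof}
The gradient condition holds for almost every $P$ by Sard's theorem, applied to the constant coefficient, and Fubini's theorem. For each equilibrium $x\in\cK_1$ of $X_0$, the equation $(\sigma+P)(x)=0$ defines a hyperplane in $\mathcal P$, and there are at most countably many of these.

Let $\Phi_t$ be the flow of $X_0$. For rational $t>0$, let $\mathcal W_t$ be the open set of states $x$ for which the points $\Phi_{it}(x)$, $i=0,\dots,n$, are distinct. Every state which is not an equilibrium lies in $\mathcal W_t$ for all small $t$. Polynomials in $\mathcal P$ interpolate arbitrary values at $n+1$ distinct points. Hence
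\begin{equation*}
(x,P)\mapsto\big((\sigma+P)(\Phi_{it}(x))\big)_{i=0}^n\in\R^{n+1}
\end{equation*}
is a submersion on $\mathcal W_t\times\mathcal P$. Its zero set is a manifold of dimension $\dim\mathcal P-1$, whose projection onto $\mathcal P$ has measure zero. Outside these countably many null sets, $\sigma+P$ is generic.
\end{proof}

Consider smooth vector fields $g_0,\dots,g_{\bar p}$ bounded by $M$ and smooth functions $\sigma_1,\dots,\sigma_{\bar p}$, and set $\sigma_0:=1$. The field $g_p$ is meant to act on the patch $\{\sigma_p\ge0\}$, with later patches taking priority. Up to a tolerance $\delta$, it thus acts on
\begin{equation*}
\cC_p(\delta):=\{x\in\cK_1\mid\sigma_p(x)\ge-\delta,\;\sigma_r(x)\le\delta\;\,\forall r>p\}.
\end{equation*}
Fix a smooth non-decreasing function $\chi$ with $\chi=0$ on $(-\infty,-1]$ and $\chi=1$ on $[0,\infty)$. For widths $\omega_p>0$, we blend the fields by $G_0:=g_0$ and
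\begin{equation}\label{eq:blend}
G_p:=(1-s_p)G_{p-1}+s_pg_p,\qquad s_p:=\chi(\sigma_p/\omega_p).
\end{equation}
The field $G_{\bar p}$ may have unwanted trajectories inside the transition layers, such as the one that drives a car straight into an obstacle. The following lemma shows that they can always be abandoned at negligible cost.

\begin{lemma}\label{lem:smooth}
Let $T>0$ satisfy $\cK+MT\mathbb B\subseteq\cK_1$. For each $p\ge1$, let $\sigma_p$ be generic and let $\nabla\sigma_p^\top g_p>0$ on $\cC_p(0)\cap\{\sigma_p=0\}$. Then for every $\delta>0$ there are widths $\omega_p$ with the following property. From every state in $\cK$ there are a switched trajectory of $X_0$ and $G_{\bar p}$ on $[0,T]$ and a non-decreasing, right-continuous index $p(t)$ such that
\begin{equation}\label{eq:follow}
x(t)\in\cC_{p(t)}(\delta)\;\;\forall t,\quad\int_0^T\Vert\dot x-g_{p(t)}(x)\Vert\,dt\le\delta.
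\end{equation}
\end{lemma}

\begin{proof}
\textit{1) Reduction to fields which point inward everywhere.}
The set $\mathcal E_p:=\{x\in\cK_1\mid\sigma_p=0,\ \nabla\sigma_p^\top g_p\le0\}$ is compact, and at each of its points some $\sigma_r$ with $r>p$ is positive. After decreasing $\delta$, we have $\max_{r>p}\sigma_r>\delta$ on $\mathcal E_p$. Using a cutoff, replace $g_p$ by a convex combination of $g_p$ and $M\nabla\sigma_p/\sqrt{1+\Vert\nabla\sigma_p\Vert^2}$ which equals the second field on $\mathcal E_p$ and the first wherever $\sigma_r\le\delta$ for all $r>p$. This does not change $g_p$ on $\cC_p(\delta)$. It does not change $G_{\bar p}$ either, since $s_r=1$ for some $r>p$ wherever $g_p$ was modified. We may therefore assume
\begin{equation}\label{eq:inward}
\nabla\sigma_p^\top g_p>0\quad\text{on }\cK_1\cap\{\sigma_p=0\}.
\end{equation}

Under~\eqref{eq:inward}, we prove the claim for all $\delta>0$ by induction on $\bar p$, together with a bound on the number of switches which is uniform over $\cK$. All trajectories have speed at most $M$ and hence stay in $\cK_1$. For $\bar p=0$, we follow $g_0$.

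\textit{2) Constants of the induction step.}
Apply the induction hypothesis to the first $\bar p-1$ patches with tolerance $\delta/2$. This fixes $G:=G_{\bar p-1}$ and a bound $N$ on the number of switches. For a given initial state, it provides a reference trajectory $z(t)$, its index, and its right-continuous switching signal $Z_t\in\{X_0,G\}$. We abbreviate $\sigma_{\bar p},g_{\bar p},s_{\bar p},\omega_{\bar p}$ by $\sigma,g,s,\omega$, and write $G':=G_{\bar p}$.

By~\eqref{eq:inward}, there are $b,\omega_0>0$ with $\nabla\sigma^\top g\ge b$ on $\cK_1\cap\{|\sigma|\le\omega_0\}$. Let $\mu\in(0,1)$. Choose $t_0>0$ such that $\nabla\sigma^\top G$ differs by less than $\mu b/4$ between any two points of $\cK_1$ at distance at most $Mt_0$. Let $t_1\in(0,t_0]$. Since $\sigma$ is generic, the continuous function $x\mapsto\max_{t\in[0,t_1]}|\sigma(\Phi_t(x))|$ has a positive minimum on $\cK_1$. Choose $\omega$ smaller than this minimum, than $\omega_0$ and than $t_1\mu b/4$. The numbers $\mu$ and $t_1$ are fixed in step 4.

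\textit{3) The new trajectory.}
Let $t^*$ be the first time at which $\sigma(x(t))\ge0$, if there is one. From $t^*$ on, we apply $G'$ and set $p(t)=\bar p$. Since $G'=g$ on $\{\sigma\ge0\}$, the state stays in this set by~\eqref{eq:inward}, and the integrand in~\eqref{eq:follow} vanishes.

Before $t^*$, we use the reference index and copy the reference signal, with $G'$ in place of $G$. We interrupt this whenever $Z_t=G$ and $s(x(t))\ge\mu$. At such a time $t$ we have $-\omega<\sigma<0$, and there are two cases.
\begin{itemize}
\item[(a)] If $\nabla\sigma^\top G\ge-\mu b/2$ at $x(t)$, we keep applying $G'$. On $[t,t+t_0]$, as long as $s\ge\mu$ and $\sigma<0$,
\begin{equation*}
\dot\sigma=(1-s)\nabla\sigma^\top G+s\nabla\sigma^\top g\ge-\tfrac34\mu b+\mu b=\tfrac14\mu b.
\end{equation*}
Thus $s$ stays at least $\mu$, and $\sigma$ reaches zero within time $4\omega/(\mu b)\le t_1$.
\item[(b)] Otherwise, we apply $X_0$ until $\sigma=0$ or $\sigma=-\omega$. By the choice of $\omega$, this takes time at most $t_1$. If $\sigma=-\omega$, we resume copying the reference signal at the current time.
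\end{itemize}
In case (b), $\nabla\sigma^\top G<0$ holds along the trajectory on $[t,t+t_0]$, and $G'=G$ on $\{\sigma\le-\omega\}$. After resuming, the state therefore stays in $\{\sigma\le-\omega\}$ until time $t+t_0$, unless the reference signal has switched. Consecutive interruption times $t<t'$ thus satisfy $t'\ge t+t_0$, or the reference signal switches in $(t,t']$. Consequently, there are at most
\begin{equation*}
N_1:=N+1+T/t_0
\end{equation*}
interruptions and at most $N+2N_1+1$ switches. The number $N_1$ does not depend on $t_1$ or $\omega$.

\textit{4) Error estimate.}
Before $t^*$, we have $\dot x=Z_t(x)+e(t)$, where $\Vert e\Vert\le2M$ during interruptions and $\Vert e\Vert\le2M\mu$ otherwise. The integral of $\Vert e\Vert$ is therefore at most $2M(\mu T+N_1t_1)$. This can be made arbitrarily small by choosing first $\mu$ and then $t_1$. The fields $G$ and $X_0$ were fixed beforehand. By Gronwall's inequality, both $\sup\Vert x-z\Vert$ and $\int\Vert\dot x-\dot z\Vert\,dt$, taken over the times before $t^*$, become arbitrarily small, uniformly over $\cK$. Since $z$ satisfies~\eqref{eq:follow} for the first $\bar p-1$ patches with tolerance $\delta/2$, and $\sigma(x(t))<0$ before $t^*$, the new trajectory satisfies~\eqref{eq:follow}.
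\end{proof}

\subsection{Construction of the Policy and the Barrier Function}
The regions where the individual $q_j$ are minimal cannot serve as patches, since trajectories may cycle among them. We therefore cut the state space into thin slabs between level sets of $q$. In each slab, we rescale the pieces so that their best decrease rates are strictly ordered.

\begin{lemma}\label{lem:patches}
Let $T$ be as in Lemma~\ref{lem:smooth}, and let $q$ and $\gamma$ be as in Lemma~\ref{lem:pieces}. Let $\bar\ell\ge0$ be smooth with $\bar\ell\le\ell-\gamma$ on $\cK_1$. For every $\eta>0$ there is a smooth policy $\kappa_1$ such that, from every state in $\cK$, some switched trajectory of $X_0$ and $X_1$ satisfies
\begin{equation}\label{eq:plan}
q(x(T))+\int_0^T\bar\ell(x(t))\,dt\le q(x(0))+\eta.
\end{equation}
\end{lemma}

\begin{proof}
\textit{1) Ordering the rates.}
By~\eqref{eq:pieces} and compactness, there are $\gamma_1,\nu>0$ such that $H(x,\nabla q_j)\ge\bar\ell+J\nu$ on $\mathcal A_j:=\{x\in\cK_1\mid q_j\le q+\gamma_1\}$. Let $r_j:=\bar\ell+(j-\frac12)\nu$. On $\mathcal A_j$, the quotient $r_j/H(x,\nabla q_j)$ is continuous with values in $(0,1)$. We approximate it by a smooth function $\lambda_j:\R^n\to[\underline\lambda,\bar\lambda]\subset(0,1)$.

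An input attaining $H(x,\nabla q_j)$ at one state almost attains it nearby. As $f$ is affine in $u$ and $\cU$ is convex, a partition of unity combines such inputs into a smooth policy $\pi_j$ which almost attains it on all of $\mathcal A_j$. Write $f_j(x):=f(x,\pi_j(x))$. We make both approximations so accurate that $-\lambda_j\nabla q_j^\top f_j$ and $\lambda_jH(x,\nabla q_j)$ lie within $\nu/8$ of $r_j$ on $\mathcal A_j$.

For $\theta>0$, integers $k$ and $j=1,\dots,J$, define
\begin{equation*}
\phi_{k0}:=\theta,\qquad\phi_{kj}:=\lambda_j\,(q_j-k\theta).
\end{equation*}
Suppose that $x\in\cK_1$ satisfies $q\ge k\theta$ and $\phi_{kj}\le2\theta$ for some $j\ge1$. Then $0\le q_j-k\theta\le2\theta/\underline\lambda$. For small $\theta$, this gives $x\in\mathcal A_j$ and $\nabla\phi_{kj}=\lambda_j\nabla q_j+O(\theta)$, uniformly in $x$ and $k$. Fix $\theta$ so small that $2\theta+2\theta/\underline\lambda\le\eta$, and that $-\nabla\phi_{kj}^\top f_j$ and $H(x,\nabla\phi_{kj})$ lie within $\nu/4$ of $r_j$ at all such points. At these points,
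\begin{align}
\nabla\phi_{kj}^\top f_j&\le-\bar\ell,\label{eq:rate}\\
\nabla(\phi_{ki}-\phi_{kj})^\top f_j&\ge\nu/4\quad\text{if }0\le i<j,\;\phi_{ki}\le2\theta.\label{eq:order}
\end{align}
For $i\ge1$, inequality~\eqref{eq:order} follows from $\nabla\phi_{ki}^\top f_j\ge-H(x,\nabla\phi_{ki})$ and $r_j-r_i\ge\nu$. For $i=0$, it follows from $r_j\ge\nu/2$.

\textit{2) The patches.}
Choose integers $k_-$ and $k_+$ with $k_-\theta+2\theta/\underline\lambda<q\le k_+\theta$ on $\cK_1$. We enumerate the pairs $(k,j)$ with $k_-\le k\le k_+$ and $1\le j\le J$ as $p=1,\dots,\bar p$, by decreasing $k$ and, for equal $k$, by increasing $j$. The pair $(k,j)$ carries the field $f_j$, and $g_0:=X_0$. Let $C$ bound all $\Vert\nabla\phi_{kj}\Vert$ on $\cK_1$, and fix $\delta>0$ with
\begin{equation*}
2J\delta\le(1-\bar\lambda)\theta,\qquad(2\bar p+C)\delta\le\theta.
\end{equation*}
For $\beta>0$, define
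\begin{equation*}
\sigma_{kj}:=-\beta\log\sum_{i=0}^{j-1}e^{-\phi_{ki}/\beta}-\phi_{kj}+P_{kj}.
\end{equation*}
By Lemma~\ref{lem:generic}, the polynomials $P_{kj}$ can be chosen arbitrarily small and such that all $\sigma_{kj}$ are generic. For small $\beta$ and $P_{kj}$, the function $\sigma_{kj}$ is within $\delta$ of $\min_{i<j}\phi_{ki}-\phi_{kj}$ on $\cK_1$.

We claim that on the set $\cC_p(\delta)$ of the pair $p=(k,j)$,
\begin{gather}
\phi_{kj}\le\min_{0\le i<j}\phi_{ki}+2\delta\le2\theta,\label{eq:loc1}\\
k\theta\le q\le k\theta+2\theta/\underline\lambda.\label{eq:loc2}
\end{gather}
Inequality~\eqref{eq:loc1} follows from $\sigma_{kj}\ge-\delta$. It implies the upper bound in~\eqref{eq:loc2}, and hence $k>k_-$. All pairs $(k-1,i)$ come later than $p$, so $\phi_{k-1,i}\ge\min_{i'<i}\phi_{k-1,i'}-2\delta$. Induction on $i$ gives $\phi_{k-1,i}\ge\theta-2J\delta\ge\bar\lambda\theta$, and thus $q_i\ge k\theta$ for all $i$. This proves the claim. On $\cC_0(\delta)$, the same argument would give $q\ge(k_++1)\theta$, so this set is empty.

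The gradient of the logarithmic term in $\sigma_{kj}$ is a convex combination of the $\nabla\phi_{ki}$ with $i<j$. Since $\phi_{k0}=\theta$, every index with $\phi_{ki}>2\theta$ has weight at most $e^{-\theta/\beta}$. By~\eqref{eq:order}--\eqref{eq:loc2}, we therefore have $\nabla\sigma_{kj}^\top f_j\ge\nu/8$ on $\cC_p(\delta)$ once $\beta$ and the $P_{kj}$ are small enough.

\textit{3) The policy.}
Lemma~\ref{lem:smooth} now provides widths for the tolerance $\delta$. Define $\kappa_1$ by applying the recursion~\eqref{eq:blend} to the policies $\kappa_0$ and $\pi_j$ in place of their vector fields. It is smooth, it takes values in $\cU$ by convexity, and $X_1=G_{\bar p}$ by affinity.

Consider a trajectory satisfying~\eqref{eq:follow}, with index $(k(t),j(t))$. The level $k(t)$ is non-increasing, and $j(t)$ is non-decreasing while $k(t)$ is constant. On an interval with $k(t)=k$, the quantity $\phi_{kj(t)}(x(t))$ starts at no more than $\theta+2\delta$ by~\eqref{eq:loc1}, and is non-negative by~\eqref{eq:loc2}. It jumps up by at most $2\delta$ when $j(t)$ increases, again by~\eqref{eq:loc1}. Between jumps, its derivative is at most $-\bar\ell+C\Vert\dot x-f_{j(t)}(x)\Vert$ by~\eqref{eq:rate}. Summing over the levels and using~\eqref{eq:loc2} at both ends gives
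\begin{align*}
\int_0^T\bar\ell\,dt&\le(k(0)-k(T)+1)\theta+(2\bar p+C)\delta\\
&\le q(x(0))-q(x(T))+2\theta/\underline\lambda+2\theta,
\end{align*}
which implies~\eqref{eq:plan}.
\end{proof}

It remains to turn the decrease over $[0,T]$ into a decrease at every sampling step.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $\gamma>0$ with $2\gamma\le\epsilon$ and $4\gamma\le\epsilon\min_{\cK_1}\ell$. Take $q$ from Lemma~\ref{lem:pieces}, and a smooth $\bar\ell\ge0$ with $\ell-2\gamma\le\bar\ell\le\ell-\gamma$ on $\cK_1$. Let $L_q$ be a Lipschitz constant of $q$ on $\cD_1+M\mathbb B$. Choose $T\in(0,1]$ with $\cK+MT\mathbb B\subseteq\cK_1$ and $L_qMT\le\gamma$. Let $\kappa_1$ be given by Lemma~\ref{lem:patches} for $\eta:=\gamma T/2$.

A \emph{plan} consists of a duration $r\in[0,T]$, a switching signal for $X_0$ and $X_1$ on $[0,r]$, and an index $j$. Its cost from the initial state $x$ is
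\begin{equation}\label{eq:cost}
\psi(x):=q_j(x(r))+\int_0^r\bar\ell(x(t))\,dt+\gamma\,(T-r).
\end{equation}
Let $\tilde h$ be the infimum of $\psi$ over all plans. By Gronwall's inequality for the variational equations, the functions $\psi$ and their first two derivatives are bounded on every ball, uniformly over all plans. In particular, $\tilde h$ is locally Lipschitz.

On $\cD$, plans of duration zero give $\tilde h\le q+\gamma$, and every plan has $\psi\ge q-L_qMT\ge q-\gamma$. Hence $|\tilde h-h|\le2\gamma\le\epsilon$ on $\cD$.

Now let $x\in\cK$. All estimates below are uniform in $x$. By~\eqref{eq:plan}, we have $\tilde h(x)\le q(x)+\eta$. A plan of duration $r\le\tau$ costs at least $q(x)+2\eta-(L_qM+\gamma)\tau$. For small $\tau$, a plan with $\psi(x)\le\tilde h(x)+\tau^2$ therefore has duration $r>\tau$. Fix such a plan, and let $\psi^+$ be the cost function of its remainder after time $\tau$. By~\eqref{eq:cost},
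\begin{align*}
\psi^+(x(\tau))&=\psi(x)-\int_0^\tau\bar\ell\,dt+\gamma\tau\\
&\le\tilde h(x)-\tau(\ell(x)-3\gamma)+O(\tau^2).
\end{align*}
Let $\mu_i$ be the fraction of $[0,\tau]$ on which the plan uses $X_i$. Then $x(\tau)=x+\tau\sum_i\mu_iX_i(x)+O(\tau^2)$, and a Taylor expansion of $\psi^+$ at $x$ gives
\begin{equation*}
\sum_{i=0}^1\mu_i\,\psi^+\big(F_\tau(x,\kappa_i(x))\big)=\psi^+(x(\tau))+O(\tau^2).
\end{equation*}
Since $\tilde h\le\psi^+$, the left-hand side is at least $\min_i\tilde h(F_\tau(x,\kappa_i(x)))$. For small $\tau$, the remainders sum to at most $\gamma\tau$, and $\ell(x)-4\gamma\ge(1-\epsilon)\ell(x)$ yields~\eqref{eq:main}.
\end{proof}

\begin{remark}
The policy $\kappa_0$ can be replaced by finitely many smooth policies with at most countably many common equilibria in $\cO$. In the definition of a generic function, one then requires that from each state at least one of their flows does not stay in the zero set. This flow is used in case (b) of Lemma~\ref{lem:smooth}, and the minimum in~\eqref{eq:main} runs over all policies. In particular, three policies suffice without Assumption~\ref{ass:aux} if $B(x)(u-u')\neq0$ on $\cO$ for some fixed $u,u'\in\cU$.
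\end{remark}

\subsection{Closed-Loop Guarantees}
Let $h$ be a CBF. Fix $c_\Delta\in(0,1)$, a level $\bar c>0$ and $0<\epsilon<\min\{1-c_\Delta,\bar c/4\}$. We apply Theorem~\ref{thm:main} with
\begin{equation*}
\cD:=\{h\le\bar c+3\epsilon\},\qquad\cK:=\{\epsilon\le h\le\bar c+3\epsilon\},
\end{equation*}
and define $\tilde\cS:=\{x\in\cD\mid\tilde h(x)\le5\epsilon\}$. Then
\begin{equation}\label{eq:sandwich}
\cS\subseteq\{h\le4\epsilon\}\subseteq\tilde\cS\subseteq\{h\le6\epsilon\}.
\end{equation}

\begin{theorem}\label{thm:closed}
Let Assumptions~\ref{ass:sys} and~\ref{ass:aux} hold. There are $\delta,\tau_1>0$ such that the following is true for all $\tau\in(0,\tau_1]$. Suppose that $|\hat h-\tilde h|\le\tau\delta$ and $\Vert\hat\kappa_1-\kappa_1\Vert\le\delta$ on $\cD$, that $\Vert w(k)\Vert\le\delta$ for all $k$, and that $h(x(0))\le\bar c$. Then, for any proposed inputs, system~\eqref{eq:sampled} under Algorithm~\ref{alg:filter} has these properties:
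\begin{enumerate}
\item At every step, $\kappa_0(x(k))$ or $\hat\kappa_1(x(k))$ passes.
\item Once the state is in $\tilde\cS$, it stays there.
\item The state first lies in $\tilde\cS$ at a finite time $k^*$, and
\begin{equation}\label{eq:recovery}
\sum_{k=0}^{k^*-1}\tau\ell(x(k))\le\frac{h(x(0))}{(1-\epsilon)c_\Delta}.
\end{equation}
\item Every $u_{\mathrm p}(k)\in\cU$ with $F_\tau(x(k),u_{\mathrm p}(k))\in\cS$ is applied unchanged.
\end{enumerate}
\end{theorem}

\begin{proof}
The set $\tilde\cD:=\{x\in\cD\mid\tilde h(x)\le\bar c+\epsilon\}$ contains $x(0)$ and $\tilde\cS$. It lies in the compact subset $\{h\le\bar c+2\epsilon\}$ of $\interior\cD$. For small $\tau$ and $\delta$, all nominal and disturbed successors of its states thus lie in $\cD$. Below, $C$ denotes constants independent of $\tau$ and $\delta$. Let $x\in\tilde\cD$.

If $h(x)<\epsilon$, then $\tilde h$ and $\hat h$ are at most $2\epsilon+C\tau\le4\epsilon$ at all successors. Every input passes, and the next state lies in $\tilde\cS$.

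Otherwise $x\in\cK$. By~\eqref{eq:main} and Lipschitz continuity of $\tilde h$, one of the inputs $u\in\{\kappa_0(x),\hat\kappa_1(x)\}$ satisfies
\begin{equation*}
\hat h(F_\tau(x,u))\le\hat h(x)-(1-\epsilon)\tau\ell(x)+C\tau(\delta+\tau).
\end{equation*}
Since $1-\epsilon>c_\Delta$ and $\min_\cK\ell>0$, this input passes for small $\delta$ and $\tau$. For any input that passes, the disturbed successor $x^+$ satisfies
\begin{align}
\tilde h(x^+)&\le\max\{4\epsilon,\;\tilde h(x)-c_\Delta\tau\ell(x)\}+C\tau\delta\nonumber\\
&\le\max\{5\epsilon,\;\tilde h(x)-(1-\epsilon)c_\Delta\tau\ell(x)\}\label{eq:cl}
\end{align}
for small $\delta$. Hence $\tilde\cD$ and $\tilde\cS$ are invariant, which proves 1) and 2), and $k^*$ is finite.

If $k^*\ge1$, summing~\eqref{eq:cl} and using $\tilde h(x(k^*-1))>5\epsilon$ gives
\begin{equation*}
(1-\epsilon)c_\Delta\sum_{k=0}^{k^*-2}\tau\ell(x(k))\le\tilde h(x(0))-5\epsilon\le h(x(0))-4\epsilon.
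\end{equation*}
The remaining term is at most $4\epsilon$ for small $\tau$, which proves 3). Finally, $\hat h\le\epsilon+\tau\delta\le4\epsilon$ on $\cS$, which proves 4).
\end{proof}

\begin{corollary}\label{cor:sets}
In the setting of Proposition~\ref{prop:value}, let $\cS\subset\interior\cX$ and let Assumption~\ref{ass:aux} hold. Let $\cD_0$ be any compact set of states from which $\cS$ can be reached, and let $c>1$. Then Algorithm~\ref{alg:filter} can be designed such that, for sufficiently small $\tau$ and under the error bounds of Theorem~\ref{thm:closed}, no trajectory of~\eqref{eq:sampled} starting in $\cS$ leaves $\cX$. Moreover, every trajectory starting in $\cD_0$ reaches an invariant subset of $\cX$ with accumulated cost at most $c\,V(x(0))$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:closed} with $h=V$ and $\bar c>\max_{\cD_0}V$. Choose $c_\Delta$ and $\epsilon$ such that $(1-\epsilon)c_\Delta\ge1/c$ and $\{V\le6\epsilon\}\subseteq\cX$. The latter is possible because the sublevel sets of $V$ are compact and shrink to $\cS$. The claims follow from~\eqref{eq:sandwich} and~\eqref{eq:recovery}.
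\end{proof}

\begin{remark}\label{rem:stab}
If~\eqref{eq:sys} is globally asymptotically controllable to the origin with inputs in $\cU$, then it has a continuous, proper, positive definite function satisfying~\eqref{eq:dini} on $\R^n\setminus\{0\}$, see~\cite{sontag1995,clarke1997}. This is a CBF with $\cS=\{0\}$. Under Assumptions~\ref{ass:sys} and~\ref{ass:aux}, Theorem~\ref{thm:closed} with $u_{\mathrm p}=\kappa_0(x)$ therefore gives semiglobal practical stabilisation by sampled, memoryless switching between two smooth feedback laws.
\end{remark}

\section{EXAMPLES AND LOWER BOUNDS}\label{sec:examples}
\subsection{Linear Systems}
For a stabilisable system $\dot x=Ax+Bu$ with $\interior\cU\neq\emptyset$, a constant input satisfies Assumption~\ref{ass:aux}. If $A$ is invertible, every constant input has exactly one equilibrium. Otherwise, stabilisability provides $u\in\cU$ with $Bu$ outside the range of $A$, and this input has none. Two policies thus suffice under fast sampling, whatever the shape of $\cX$. At a fixed sampling time, which is the setting of the discrete-time PCBF in~\cite{didier2024}, the answer is different.

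\begin{theorem}\label{thm:slow}
Consider $x(k+1)=F(x(k),u(k))$ with $F$ continuous and $\cU$ compact and convex.
\begin{enumerate}
\item Let $\cD\subset\R^n$ be compact, let $h$ be continuous on $F(\cD\times\cU)$, and let $\epsilon>0$. There are smooth policies $\kappa_0,\dots,\kappa_n$ such that, for all $x\in\cD$,
\begin{equation*}
\min_{0\le i\le n}h(F(x,\kappa_i(x)))\le\min_{u\in\cU}h(F(x,u))+\epsilon.
\end{equation*}
\item For every $n$, there are a linear $F$, a box $\cU$ and a compact robustly control invariant set $\cX\subset\R^n$ with the following property. For any $n$ continuous policies, there is a state in $\interior\cX$ from which each of them leaves $\cX$ in one step.
\end{enumerate}
\end{theorem}

\begin{proof}
1) Choose $d>0$ such that $|h(F(x,u))-h(F(x',u))|\le\epsilon/2$ for all $u\in\cU$ and all $x,x'\in\cD$ with $\Vert x-x'\Vert_\infty\le d$. For each $i=0,\dots,n$, remove from $\R^n$ all points with a coordinate at distance less than $d/(3n+3)$ from $d(\mathbb Z+\frac{i}{n+1})$. What remains is a family of separated closed cubes. On each cube that meets $\cD$, let $\kappa_i$ equal an optimal input at one of its points in $\cD$, and extend $\kappa_i$ by a partition of unity. Then $\kappa_i$ is $\epsilon$-optimal at all points of $\cD$ in these cubes. Each of the $n$ coordinates of a state causes its removal for at most one $i$. Every state therefore lies in a cube of one of the $n+1$ families.

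2) Let $F(x,u)=-x+u$ and $\cU=[-\frac12,\frac12]^n$. The set $\cX$ consists of the platform $3e_1+[-1,1]^n$ and the $2^n$ stepping stones
\begin{equation*}
-3e_1+\{\zeta\in\R^n\mid\tfrac14\le|[\zeta]_i|\le\tfrac34\;\;\forall i\}.
\end{equation*}
From every state on the platform, the centre of some stone can be reached. From every stone, $u=0$ leads into $3e_1+[-\frac34,\frac34]^n$. Thus $\cX$ is control invariant even under additive disturbances of maximum norm at most $\frac14$.

Given continuous policies $\kappa_1,\dots,\kappa_n$, Brouwer's theorem yields $\xi\in[-\frac12,\frac12]^n$ with $[\xi]_i=[\kappa_i(3e_1+\xi)]_i$ for all $i$. From the state $3e_1+\xi$, policy $i$ leads to $-3e_1+\zeta$ with $\Vert\zeta\Vert_\infty\le1$ and $[\zeta]_i=0$. This point is not in $\cX$.
\end{proof}

Part 1) replaces the search~\eqref{eq:search} by $n+1$ evaluations, with an error $\epsilon$ and no change of the barrier function. Part 2) does not involve a barrier function, so no other choice of barrier function or selection rule avoids it.

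\subsection{Nonlinear Systems}
In the continuous-time car model underlying the example of~\cite{didier2024}, the inputs are the derivatives of the speed and of the steering angle. Any non-zero constant input therefore has no equilibria. The same holds for a fleet of such cars. Theorem~\ref{thm:main} gives two policies for any CBF of the fleet, regardless of the number of vehicles and obstacles, whereas the number of vertices of the input box is multiplied by four with each vehicle. Similarly, the nonholonomic integrator has no continuous stabilising feedback~\cite{brockett1983}, but no equilibria under a non-zero constant input, so Remark~\ref{rem:stab} applies when $0\in\interior\cU$.

The next result shows that neither the second policy nor affinity in the input can be dropped.

\begin{proposition}\label{prop:lower}
Let $F_\tau$ be the Euler discretisation and $\epsilon<1/4$.
\begin{enumerate}
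\item Theorem~\ref{thm:main} is false if the two policies are replaced by a single continuous policy, even a freely chosen one.
\item For every $n$, there is a polynomial system which satisfies all hypotheses of Theorem~\ref{thm:main} except affinity in $u$, and for which the conclusion fails with any $n$ continuous policies.
\end{enumerate}
\end{proposition}

\begin{proof}
1) Take $\dot x=u\in[-1,1]$, $h(x)=-|x|$, $\ell=1$ and $\cK=\cD=[-1,1]$. A policy achieving the decrease has no zero in $\cK$, so by symmetry we may assume that it is positive. The trajectory from $-1$ then reaches a state within $\tau$ of the origin. There, $\tilde h\ge-\tau-\epsilon>-1+\epsilon\ge\tilde h(-1)$ for small $\tau$, which contradicts the decrease.

2) With $u_0\in[0,1]$ and $u_1,\dots,u_n\in[-1,1]$, consider
\begin{equation*}
\dot x=\Big(u_0\prod_{i=1}^n(u_i-[x]_i)^2-\frac12\Big)e_1.
\end{equation*}
At every state the product can be made at least one, so $h(x)=-[x]_1$ decreases at rate $\frac12$. The input $u=0$ has no equilibria. Let $\cK=\cD=[-2,2]^n$.

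Given $n$ continuous policies, Brouwer's theorem yields $x^*\in[-1,1]^n$ at which the component $u_i$ of policy $i$ equals $[x^*]_i$, for every $i$. All $n$ velocities then point in the direction $-e_1$ near $x^*$. Suppose that the conclusion held, and follow the best policy at each step from $x^*$. For small $\tau$, a step within $\cK$ cannot jump across this neighbourhood, so $[x(k)]_1\le[x^*]_1$. The decrease of $\tilde h$ gives $[x(k)]_1\ge[x^*]_1-2\epsilon$, and the other coordinates are constant. By induction, the state stays in $\cK$ forever while $\tilde h(x(k))\to-\infty$, a contradiction.
\end{proof}

\section{CONCLUSION}
For smooth control-affine systems with compact convex inputs and sufficiently fast sampling, the online search of a learned safety filter can be replaced by a choice between two smooth policies. One of them may be any smooth policy with at most countably many equilibria. On compact sets, this costs an arbitrarily small change of the barrier function and of its decrease rate. At a fixed sampling time, the worst-case number of policies is $n+1$.

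The construction uses successively thinner transition layers and gives no useful bounds on the Lipschitz constant of $\kappa_1$, the network sizes or the admissible sampling time. It remains open how these quantities improve as the number of policies grows from $2$ to $n+1$, and whether $\kappa_1$ and $\tilde h$ can be trained jointly in practice.

\appendix
\begin{proof}[Proof of Proposition~\ref{prop:value}]
Let $x$ have a small distance $d>0$ from $\cS$, let $y\in\cS$ be a nearest point, and set $w:=\rho(x-y)/d$. Take an input signal which keeps the disturbed solution from $y$ in $\cS$, and apply it to~\eqref{eq:sys} from $x$. After time $d/(2\rho)$, the two solutions are at distance at most $d/2+O(d^2)\le3d/4$. Repeating this step reaches $\cS$ within time $2d/\rho$. Hence $V=O(d)$ near $\cS$.

Fix $c>0$. Nearly optimal trajectories from $\{V\le c\}$ have duration at most $(c+1)/\inf\ell$. By Gronwall's inequality, they stay in a bounded set. Applying their inputs from a nearby state $x'$ and using the previous estimate gives $V(x')\le V(x)+o(1)$ as $\Vert x'-x\Vert\to0$, uniformly over $x\in\{V\le c\}$. It follows that $\cR$ is open, that $V$ is continuous on $\cR$, and that its sublevel sets are compact. Reaching $\cS$ from outside takes a time bounded away from zero, so $\{V=0\}=\cS$.

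Let $x\in\cR\setminus\cS$. For each small $t>0$, take a trajectory of cost at most $V(x)+t^2$. Then $V(x(t))\le V(x)-t\ell(x)+o(t)$. Moreover, $(x(t)-x)/t=f(x,\bar u_t)+O(t)$, where $\bar u_t\in\cU$ is the mean of the input over $[0,t]$. Any limit point of $\bar u_t$ as $t\downarrow0$ satisfies~\eqref{eq:dini}.
\end{proof}

\end{document}
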